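# With Concave Utilities, Asymptotically Truthful Allocation in the Capacity Core Needs Randomness for Four Public Goods but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents with smooth, increasing, concave utilities who share a budget for $m$ divisible public items. Kananian, Sujanani and Zahedi give a mechanism whose incentive error and core error vanish as $n$ grows, using noise that vanishes as well. In their core, a deviating coalition has its utilities scaled down. We ask whether this can be improved to the stronger, classical *capacity core*, in which the coalition's budget is scaled down instead.

The answer changes between three and four items. For $m\le 3$, a deterministic mechanism makes both errors vanish. For $m\ge4$ items without size limits, every deterministic mechanism has an error bounded away from zero as $n$ grows. A randomized mechanism can still succeed, but on some profile its output must stay at constant expected distance from its own mean. For $m\ge5$, the impossibility persists when coalition budgets are divided by any constant below $9/8$, and it disappears when they are divided by $2$. The positive results make no claim about running time.

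## 1 Introduction

A budget for public goods should be divided so that no group of agents would rather leave with its share. The core expresses this requirement, and the literature reads "its share" in two ways. In the *capacity core* [9, 10], a coalition containing a fraction $w$ of the agents may spend a fraction $w$ of the budget. In the *utility-scaled core*, it may spend the whole budget, but its utilities are multiplied by $w$. For linear utilities and items without size limits, the two agree. For concave utilities, the capacity core is the stronger requirement.

Agents may also misreport their preferences. Since exact truthfulness is very restrictive for public goods [13, 20], it is natural to ask only that the gain from a misreport vanish in large populations. Fain et al. [9] obtain approximate truthfulness with an approximate capacity core, for utilities that are homogeneous of degree one. Kananian et al. [14] handle all smooth, increasing, concave utilities. Their mechanism, PPGA, maximizes Nash welfare with Gaussian noise whose magnitude tends to zero. It is asymptotically truthful and reaches the utility-scaled core asymptotically.

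These results leave a natural common strengthening open: the capacity core, for the utilities of [14]. Nash welfare cannot deliver it [15, 19]. One might nevertheless hope to replace Nash welfare by some other rule, and again stabilize that rule with a small perturbation. We show that from four items on, no rule can be stabilized in this way.

### 1.1 Our Contributions

In Section 3, we construct six smooth, strictly increasing, concave utility functions on four items without size limits. In Section 4.1, we show that on these utilities no deterministic mechanism is both approximately truthful and approximately in the capacity core, for a small error independent of $n$ (Theorem 6). This remains true if coalition budgets are divided by any constant below $21/20$. With five or more items, the bound rises to $9/8$.

The impossibility extends to every randomized mechanism whose output concentrates (Theorem 7). Thus a variant of PPGA that reaches the capacity core must turn its vanishing noise into a lottery over substantially different budgets. Neither theorem assumes privacy, anonymity or limited computation.

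In Section 4.2, we show that four items are necessary. For $m\le3$ and monotone, concave, Lipschitz utilities, a deterministic mechanism makes both errors vanish (Theorem 11). This is our main technical result. We prove that the capacity core for three items has a distinguished connected component that carries its entire fixed-point index, and that this component can be followed continuously up to any small error. The argument gives no rate of convergence.

In Section 4.3, we give two ways around the impossibility, for the same utilities and any $m$. A deterministic mechanism has errors $\mathcal O((\log m/n)^{1/3})$ once coalition budgets are halved (Theorem 12). Unrestricted randomization reaches the capacity core itself, asymptotically (Theorem 13).

## 2 Preliminaries

This section fixes the model and the two properties under study. It then records a basic fact about blocking.

### 2.1 Problem Formulation

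We use the model of [14]. Item $j$ has size $s_j>0$, and the capacity is $c>0$. For $z\ge0$, write $|z|=\sum_jz_j$. The feasible allocations are
$$\mathcal Z=\{z\in\mathbb R^m_{\ge0} : |z|\le1,\ cz\le s\}.$$
Items have *no size limits* if $s_j\ge c$ for all $j$. Let $\Delta=\{z\ge0:|z|=1\}$, and let $e_j$ be the $j$th unit vector.

We use two classes of utilities $U:\mathcal Z\to[0,1]$.

- $\mathcal U_\beta$ is the class of [14]. Its members are differentiable, strictly increasing and concave, have $\beta$-Lipschitz gradients in $\ell_2$, and satisfy $U(0)=0$.
- $\mathcal V_L$ consists of the nondecreasing concave functions that are $L$-Lipschitz in $\ell_1$.

Our lower bounds concern $\mathcal U_\beta$, and our mechanisms work on $\mathcal V_L$. The second class contains the first for a suitable $L$. Indeed, put $h=\min\{1,\min_j s_j/c\}$. Smoothness and $U(he_j)\le1$ give $\partial_jU(0)\le1/h+\beta/2$, so $L=1/h+3\beta/2$ suffices.

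A mechanism for $\mathcal V_L$ can remove size limits. It replaces $U(z)$ by $U(\min\{z,s/c\})$, which is again nondecreasing, concave and $L$-Lipschitz, and it truncates its output in the same way. *From now on, we assume there are no size limits.*

### 2.2 Truthfulness and the Capacity Core

A mechanism $M$ maps a profile $u=(U_1,\dots,U_n)$ to a possibly random allocation. Since utilities are at most $1$, a multiplicative error of $\epsilon$ implies an additive error of at most $\epsilon$. Lower bounds for additive errors therefore cover the mixed errors used in [14].

**Definition 1 (Truthfulness).** $M$ is *$\eta$-truthful* if $\mathbb E[U_i(M(U_i',u_{-i}))]\le\mathbb E[U_i(M(u))]+\eta$ for all profiles $u$, agents $i$ and reports $U_i'$.

**Definition 2 (Capacity core).** Let $\kappa\ge1$ and $\delta\ge0$. An allocation $z$ is in the *$(\kappa,\delta)$-capacity core* if there are no nonempty coalition $A$ and $y\in\mathcal Z$ such that
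$$\kappa|y|\le|A|/n\quad\text{and}\quad U_i(y)>U_i(z)+\delta\ \text{ for all }i\in A.$$

The two guarantees are *asymptotic* if $\eta,\delta\to0$ as $n\to\infty$. Concavity gives $U(wz')\ge wU(z')$ for $w\in[0,1]$. Hence the asymptotic capacity core with $\kappa=1$ implies the asymptotic core of [14].

We will trade utility for budget as follows. Let $U\in\mathcal V_L$ and $h,\delta\ge0$. Since $U(y)\le U(z)+L|y|$,
$$U(y)>U(z)+\delta+Lh\ \Longrightarrow\ |y|>h\ \text{ and }\ U\big((1-h/|y|)\,y\big)>U(z)+\delta. \tag{1}$$
We call this *shrinking $y$ by $h$*.

### 2.3 Blocking in a Population

Let $\mathcal T\subset\mathcal V_L$ be a finite set of *types*. A *population* is a probability vector $\mu$ on $\mathcal T$. We say that $y\in\mathcal Z$ *blocks* $z\in\Delta$ if
$$\mu\{U:U(y)>U(z)\}>|y|.$$
This condition is open in $(y,z,\mu)$ and forces $0<|y|<1$. Write $\hat y=y/|y|$. Let $C(\mu)$ be the compact set of unblocked points of $\Delta$. The following is a form of Foley's existence theorem [10], proved in Appendix A.1.

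**Lemma 3.** *No $z\in\Delta$ lies in $\operatorname{conv}\{\hat y:y\text{ blocks }z\}$. Consequently, $C(\mu)\ne\emptyset$.*

## 3 Construction

In this section, we define the hard utilities. We begin with piecewise-linear functions and then smooth them.

### 3.1 Four Groups and Six Utilities

Let $m\ge4$, and write $a=z_3+z_4$ and $b=z_1+z_2$. Define a linear form $p$ and three constants as follows.

| | $p$ | $\Lambda$ | $\theta_0=\Lambda/(1+\Lambda)$ | $\kappa_m=3/(4\theta_0)$ |
|---|---|---|---|---|
| $m=4$ | $a+\frac12z_4$ | $5/2$ | $5/7$ | $21/20$ |
| $m\ge5$ | $a+\frac32z_5$ | $2$ | $2/3$ | $9/8$ |

Fix $\kappa\in[1,\kappa_m)$, and set
$$\gamma=\frac14\Big(\frac3{4\kappa}-\theta_0\Big),\qquad t=\theta_0+\gamma,\qquad\theta=t+2\gamma,\qquad\xi=\gamma^2.$$

Split the agents into four groups, each of size at least $\lfloor n/4\rfloor$. Since $\kappa\theta<3/4$, there is an $n_0$ such that $3\lfloor n/4\rfloor/n\ge\kappa\theta$ for all $n\ge n_0$. For such $n$, Definition 2 lets any three groups spend $\theta$, and any two groups spend $2\theta/3$.

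The true utility of group $g$ is modeled on $W_g$, where
$$\begin{aligned}
W_1&=\min\{a+z_2,\ t+\gamma a\},&\qquad W_3&=\min\{b+z_4,\ t+\gamma b\},\\
W_2&=\min\{a+z_1,\ t+\gamma a\},&W_4&=\min\{b+z_3,\ t+\gamma b\}.
\end{aligned}$$
The misreport available to groups 1 and 2 is modeled on
$$W_5=\min\{p,\ t+\gamma a\}.$$
The exchange $1\leftrightarrow3$, $2\leftrightarrow4$, applied to both items and groups, preserves the true profile. Let $W_6$ be the image of $W_5$ under this exchange.

### 3.2 Smoothing

The next lemma moves these functions into $\mathcal U_\beta$. Its proof is in Appendix A.2.

**Lemma 4.** *Let $\beta>0$ and $\eta_0=\frac\xi2\min\{1,\beta\xi/16\}$. There are $\widetilde W_1,\dots,\widetilde W_6\in\mathcal U_\beta\cap\mathcal V_2$ such that*
$$W_k(y)-W_k(z)>\xi\ \Longrightarrow\ \widetilde W_k(y)-\widetilde W_k(z)>\eta_0\qquad\text{for all }k\text{ and }y,z\in\mathcal Z.$$

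### 3.3 Discussion

Groups 1 and 2 form a party that wants $a$ to be large. Groups 3 and 4 form a party that wants $b$ to be large. Up to utility level $t$, each group also accepts one of the other party's items as a substitute.

The first party can therefore recruit either opposing group that falls short of level $t$. A fair outcome must protect both opposing groups or else concede to the first party. The budget is too small to do both, so these two kinds of outcome are separated by a gap.

By reporting $W_5$ together, the first party eliminates the protective outcomes. If its members switch one at a time, then one of them moves the outcome across the whole gap.

## 4 Analysis

We first prove the lower bounds. We then show that they fail for three items, and finally give mechanisms for any number of items. Proofs not given here appear in Appendix A.

### 4.1 Four or More Items

Call a profile *hybrid* if groups 3 and 4 report $\widetilde W_3$ and $\widetilde W_4$, and every agent in group $g\in\{1,2\}$ reports $\widetilde W_g$ or $\widetilde W_5$. Call an allocation *high* if $a\ge t+\gamma$, and *low* if $b+\min\{z_3,z_4\}\ge t-\xi$.

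**Lemma 5.** *Let $n\ge n_0$.*

1. *Every low allocation has $a\le p<\theta_0<t-\xi$. In particular, it is not high.*
2. *At a hybrid profile, every allocation in the $(\kappa,\eta_0)$-capacity core is high or low.*
3. *At the hybrid profile where all of groups 1 and 2 report $\widetilde W_5$, every such allocation is high.*

*Proof.* (1) Note that $t-\xi>\theta_0$, because $\gamma<1$. Let $z$ be low. If $m=4$, then $|z|\le1$ gives $z_3,z_4<1-\theta_0$. If $m\ge5$, it gives $z_3+z_5<1-\theta_0$ and $z_4+z_5<1-\theta_0$. In both cases, $p<\Lambda(1-\theta_0)=\theta_0$.

(2) Suppose that $z$ is neither high nor low. Choose $j\in\{3,4\}$ with $b+z_j<t-\xi$, and let $y=\theta e_j$. One of $W_3,W_4$ equals $\min\{b+z_j,t+\gamma b\}$. This function is below $t-\xi$ at $z$ and equals $t$ at $y$.

Each of $W_1,W_2,W_5$ equals $t+\gamma\theta$ at $y$. At $z$, each is at most $t+\gamma a<t+\gamma(\theta-\gamma)$, so each increases by more than $\xi$. By Lemma 4, all members of three groups gain more than $\eta_0$ from $y$, and they can afford it.

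(3) Let $y=\frac23\theta e_4$ if $m=4$, and $y=\frac23\theta e_5$ otherwise. Then $p(y)=\theta$, so $W_5(y)\ge t$. At a low allocation, $W_5\le p<t-\xi$. Groups 1 and 2 can afford $y$, so Lemma 4 excludes all low allocations. Now apply (2). ∎

This yields our first result.

**Theorem 6.** *Let $m\ge4$, $\beta>0$, $1\le\kappa<\kappa_m$ and $n\ge n_0$, with no size limits. No deterministic mechanism on $\{\widetilde W_1,\dots,\widetilde W_6\}\subset\mathcal U_\beta$ is $\eta_0$-truthful and always returns an allocation in the $(\kappa,\eta_0)$-capacity core. The constant $\eta_0>0$ does not depend on $n$.*

*Proof.* Suppose such a mechanism exists. At the true profile, its output has $a\le1/2$ or $b\le1/2$. By symmetry, assume $a\le1/2$; the other case uses $\widetilde W_6$. This output is not high, so it is low.

Switch the agents of groups 1 and 2 to $\widetilde W_5$, one at a time. By Lemma 5, every output along the way is high or low, and the last is high. Hence some agent, in a group $g\in\{1,2\}$, obtains a low allocation $z$ by telling the truth and a high allocation $z'$ by misreporting. Then
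$$W_g(z')\ge t+\gamma(t+\gamma)\qquad\text{and}\qquad W_g(z)<t+\gamma t.$$
The difference exceeds $\xi$. By Lemma 4, the agent gains more than $\eta_0$. ∎

A small amount of randomness in the output does not help.

**Theorem 7.** *In the setting of Theorem 6, let $M$ be a randomized $(\eta_0/2)$-truthful mechanism. Suppose that at every profile, its output is in the $(\kappa,\eta_0/2)$-capacity core with probability at least $1/2$. Then some profile $u$ has*
$$\mathbb E\,\big\|M(u)-\mathbb E[M(u)]\big\|_1>\eta_0/8.$$

*Proof.* Suppose not, and consider the deterministic mechanism $\bar M(u)=\mathbb E[M(u)]$. The six utilities are $2$-Lipschitz, so replacing $M$ by $\bar M$ changes each expected utility by at most $\eta_0/4$. Thus $\bar M$ is $\eta_0$-truthful.

Conditioned on the output of $M$ being in the $(\kappa,\eta_0/2)$-capacity core, its expected distance from $\bar M(u)$ is at most $\eta_0/4$. Some allocation in that core is therefore within $\eta_0/4$ of $\bar M(u)$. It follows that $\bar M(u)$ is in the $(\kappa,\eta_0)$-capacity core, contradicting Theorem 6. ∎

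### 4.2 Three Items

Let $m=3$, so that $\Delta$ is a triangle in the plane $H=\{z:\sum_jz_j=1\}$. We proceed in three steps. We first exclude a configuration of four blocking allocations. We deduce that no part of $C(\mu)$ has negative index. This singles out a component of $C(\mu)$ for the mechanism to follow.

For $y\in\mathcal Z$ with $|y|<1$, define the triangle
$$T(y)=\{x\in\Delta:x\ge y\}=y+(1-|y|)\Delta.$$

**Lemma 8.** *Let $z\ne z'$ be points of $\Delta$. Let $\ell$ be the line through them, oriented so that $z$ is left of $z'$. Suppose that $y^1,y^2$ block $z$ and $y^3,y^4$ block $z'$. Then the following cannot both hold.*

- *(a) The point $z$ is interior to the triangle $z'\hat y^1\hat y^2$, and $z'$ is interior to the triangle $z\hat y^3\hat y^4$.*
- *(b) $T(y^1)$ and $T(y^2)$ contain no point of $\ell$ left of $z$, and $T(y^3)$ and $T(y^4)$ contain no point of $\ell$ right of $z'$.*

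Next, we define the index. The *targets* of a point $z\in\Delta$ are the points $\hat y$ such that $y$ blocks $z$. The targets of a point $z\in H\setminus\Delta$ are all points of $\Delta$. The points having a given target form an open subset of $H$.

A continuous vector field $v$ on a subset of $H\setminus C(\mu)$ is *admissible* if $z+v(z)$ is always a convex combination of targets of $z$. By Lemma 3, admissible fields never vanish. Convex combinations of admissible fields are admissible, and a partition of unity gives one on all of $H\setminus C(\mu)$.

Let $O\subset H$ be bounded and open, with $\partial O\cap C(\mu)=\emptyset$. All admissible fields on $\partial O$ then have the same Brouwer degree, which we call $\operatorname{ind}_\mu(O)$.

Multiplying a globally defined admissible field by $\operatorname{dist}(z,C(\mu))$ gives a continuous field on $H$ whose zero set is $C(\mu)$. Hence the index depends only on $O\cap C(\mu)$, and it is additive over disjoint sets. A large disc has index $1$, since the field points inward on its boundary.

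**Lemma 9.** *For $m=3$, every such set $O$ has $\operatorname{ind}_\mu(O)\ge0$.*

Thus, whenever $C(\mu)$ splits into two disjoint closed parts, one has index $1$ and the other has index $0$. Always choosing the first part leads to the next lemma.

**Lemma 10.** *Let $m=3$ and $\tau>0$. There is a continuous map $f$ from populations on $\mathcal T$ to $\Delta$ with the following property. For every $\mu$, there are $\mu'$ and $x\in C(\mu')$ with $\|\mu-\mu'\|_1\le\tau$ and $\|f(\mu)-x\|_1\le\tau$.*

We can now show that the number of items in Theorem 6 is optimal.

**Theorem 11.** *Let $m\le3$ and fix $L$. There are numbers $\eta_n\to0$ and deterministic $n$-agent mechanisms on $\mathcal V_L$ that are $\eta_n$-truthful and always return an allocation in the $(1,\eta_n)$-capacity core.*

*Proof.* By adding items that nobody values, assume $m=3$. Fix $\tau>0$. By the Arzelà–Ascoli theorem, $\mathcal V_L$ has a finite $\tau$-net $\mathcal T$ in the supremum norm. The mechanism rounds each report to $\mathcal T$, forms the empirical population $\mu$, and returns $f(\mu)$ from Lemma 10.

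One report changes $\mu$ by at most $2/n$ in $\ell_1$. Since $f$ is uniformly continuous, the mechanism is $\tau$-truthful for all large $n$.

Suppose that a coalition $A$ and an allocation $y$ with $|y|\le|A|/n$ satisfy
$$U_i(y)>U_i(f(\mu))+(2+3L)\tau\qquad\text{for all }i\in A.$$
Take $\mu'$ and $x$ from Lemma 10. The rounded types of $A$ prefer $y$ to $x$ by more than $2L\tau$, and they have $\mu'$-mass at least $|y|-\tau$. By (1), shrinking $y$ by $2\tau$ gives an allocation that blocks $x$ at $\mu'$. This is a contradiction, so the core error is at most $(2+3L)\tau$.

Finally, let $\tau$ tend to zero sufficiently slowly with $n$. ∎

### 4.3 Any Number of Items

Theorem 6 shows that deterministic mechanisms must lose a constant factor in capacity. They need not lose more than a factor of $2$.

**Theorem 12.** *Let $m\ge2$ and $h=(\log m/n)^{1/3}$. There is a deterministic mechanism on $\mathcal V_L$ that is $2Lh$-truthful and always returns an allocation in the $(2,Lh)$-capacity core.*

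Unrestricted randomization removes the loss. This is a direct application of the exponential mechanism [16].

**Theorem 13.** *Let $m\geq2$ and $\epsilon>0$. There is an $\epsilon$-differentially private, and hence $\epsilon$-truthful, mechanism on $\mathcal V_L$ whose output is in the $(1,\delta)$-capacity core with probability at least $1-1/n$, where*
$$\delta=\frac1n+\frac{2Lm\log n}{\epsilon n}.$$

For fixed $m$ and $L$, the choice $\epsilon=n^{-1/2}$ makes both errors vanish. For fixed $m$ and $\beta>0$, with no size limits, randomization is therefore necessary on $\mathcal U_\beta$ exactly when $m\ge4$.

## 5 Related Works

**Approximately truthful core allocation** is studied by Fain et al. [9] and Kananian et al. [14], the two works closest to ours. Both give randomized mechanisms, and neither covers the capacity core for general concave utilities. Our lower bounds do not contradict their results. They limit a combination of the fairness notion of the first with the utility class of the second.

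**Impossibility theorems for public goods** include those of Hylland [13], Zhou [20] and Brandl et al. [5], which assume exact truthfulness. Aziz et al. [3] study multiplicative gains from manipulation for approval utilities, under exact fairness and efficiency requirements. Theorem 6 allows additive error in both requirements, fixes the number of items, and holds for all large populations. We know of no earlier bound of this kind for the capacity core.

**Algorithms for the capacity core** do not generally address incentives. Nash welfare approximates this core within a factor of $2$ in utility [17]. Pyne and Verma [19] improve the factor to $e/(e-1)$ in polynomial time. For linear utilities with size limits, Kroer and Peters [15] give a convex program, whose optimal utilities are unique [2].

Pyne and Verma also prove conditional computational hardness, by encoding the stable fractional hypergraph matchings of Aharoni and Fleiner [1] as public-good instances. Our four groups can be read as such a preference system, with four vertices and all four triples as edges. Our obstruction concerns incentives and needs no complexity assumption.

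**The tools** behind our positive results have several sources. Selecting components of a fixed-point set by their index goes back to O'Neill [18], and Dierker [8] used the index to count economic equilibria. What we add is that the capacity core has no part of negative index when $m=3$. The minimax step in Theorem 12 follows the stable-lottery argument of Cheng et al. [7], and stability through regularization is standard [4].

## 6 Conclusion

For smooth concave utilities and a fixed number of items, the asymptotic fairness and truthfulness guarantees of [14] can be strengthened to the capacity core, if running time is set aside. With at most three items, this needs no randomness. With four or more items and no size limits, it needs a lottery whose spread does not vanish.

Two quantitative questions remain. For $m\ge5$, the best capacity factor for deterministic, asymptotically truthful mechanisms lies between $9/8$ and $2$, and we have not determined it. We also do not know the best convergence rate for three items.

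## References

[1] R. Aharoni and T. Fleiner. On a lemma of Scarf. *J. Combin. Theory Ser. B*, 2003.

[2] F. S. Aktaş and C. Kroer. Lindahl equilibrium with caps: theory and algorithms. arXiv:2612.42971.

[3] H. Aziz, P. Lederer and J. Vollen. Approximate strategyproofness in approval-based budget division. arXiv:2605.11736.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[5] F. Brandl, F. Brandt, D. Peters and C. Stricker. Distribution rules under dichotomous preferences: two out of three ain't bad. *EC*, 2021.

[6] F. E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.*, 1968.

[7] Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *EC*, 2019.

[8] E. Dierker. Two remarks on the number of equilibria of an economy. *Econometrica*, 1972.

[9] B. Fain, A. Goel and K. Munagala. The core of the participatory budgeting problem. *WINE*, 2016. arXiv:1610.03474.

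[10] D. K. Foley. Lindahl's solution and the core of an economy with public goods. *Econometrica*, 1970.

[11] L. Górniewicz. *Topological Fixed Point Theory of Multivalued Mappings*. Springer, second edition, 2006.

[12] L. Górniewicz, A. Granas and W. Kryszewski. On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts. *J. Math. Anal. Appl.*, 1991.

[13] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.

[14] P. Kananian, A. Sujanani and S. M. Zahedi. Asymptotically fair and truthful allocation of public goods. arXiv preprint, 2024.

[15] C. Kroer and D. Peters. Computing Lindahl equilibrium for public goods with and without funding caps. arXiv:2503.16414.

[16] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

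[17] K. Munagala, Y. Shen, K. Wang and Z. Wang. Approximate core for committee selection via multilinear extension and market clearing. *SODA*, 2022.

[18] B. O'Neill. Essential sets and fixed points. *Amer. J. Math.*, 1953.

[19] S. Pyne and P. Verma. Approximating the core: algorithms, hardness, and applications to pluralistic alignment. arXiv:2612.10875.

[20] L. Zhou. Impossibility of strategy-proof mechanisms in economies with pure public goods. *Rev. Econ. Stud.*, 1991.

## A Omitted Proofs

### A.1 Proof of Lemma 3

Suppose that $z=\sum_lx_ly^l$, where $x_l\ge0$ and each $y^l$ blocks $z$. Fix a type $U$. The coefficients $x_l$ with $U(y^l)>U(z)$ sum to less than $1$. Otherwise, $z$ would dominate a convex combination of allocations that $U$ strictly prefers to $z$. Averaging over $\mu$ gives $\sum_lx_l|y^l|<1$, which contradicts $|z|=1$.

The second claim follows by the argument of Browder [6]. Suppose that all of $\Delta$ is blocked. Cover it by finitely many open sets $\{z:y^k\text{ blocks }z\}$, and take a subordinate partition of unity $(\phi_k)$. The map $z\mapsto\sum_k\phi_k(z)\hat y^k$ has a fixed point by Brouwer's theorem. This contradicts the first claim. ∎

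### A.2 Proof of Lemma 4

Write $W_k=\min\{f,g\}$ with $f,g$ affine. Set $\rho=\xi/8$ and $\sigma=\min\{1,\beta\xi/16\}$, and define
$$S=-\rho\log\big(e^{-f/\rho}+e^{-g/\rho}\big),\qquad\widetilde W_k(z)=\sigma\big(S(z)-S(0)+\rho|z|\big).$$

The gradient of $S$ is a convex combination of $\nabla f$ and $\nabla g$. Hence every partial derivative of $\widetilde W_k$ lies in $(0,2]$. The Hessian of $S$ is negative semidefinite, with norm at most $\|\nabla f-\nabla g\|_2^2/(4\rho)\le2/\rho$. Thus $\widetilde W_k$ is concave and $\beta$-smooth.

Since $W_k-\rho\log2\le S\le W_k$ and $W_k(0)=0$, we have $|\widetilde W_k/\sigma-W_k|\le2\rho=\xi/4$. This gives the stated implication, with $\eta_0=\sigma\xi/2$. Finally, $\widetilde W_k(0)=0$ and $W_k\le3/4$, so $\widetilde W_k$ takes values in $[0,1]$. ∎

### A.3 Proof of Lemma 8

Assume (a) and (b). Write $r_l=|y^l|$, $T_l=T(y^l)$ and $T_{kl}=\operatorname{conv}(T_k\cup T_l)$. Let $S_l$ be the set of types that strictly prefer $y^l$ to $z$ (for $l=1,2$) or to $z'$ (for $l=3,4$). Then $\mu(S_l)>r_l$.

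For $\lambda\in[0,1]$, we have $T(\lambda y^k+(1-\lambda)y^l)=\lambda T_k+(1-\lambda)T_l$. Therefore, for $x_k,x_l\ge0$,
$$q\in\Delta\setminus T_{kl}\ \text{ and }\ q\ge x_ky^k+x_ly^l\quad\Longrightarrow\quad x_k+x_l<1. \tag{2}$$

By (a), we may label the allocations so that $\hat y^1,\hat y^3$ are strictly above $\ell$ and $\hat y^2,\hat y^4$ are strictly below it. The hypotheses then have two symmetries. One exchanges above and below ($1\leftrightarrow2$, $3\leftrightarrow4$). The other exchanges left and right ($1\leftrightarrow3$, $2\leftrightarrow4$, $z\leftrightarrow z'$).

**Pairs.** By (a), the segment $\hat y^1\hat y^2$ crosses $\ell$ at a point $q=x_1y^1+x_2y^2$ left of $z$. By (b), $q\notin T_1\cup T_2$, so $x_1,x_2<1$. Since $x_1r_1+x_2r_2=1$, we obtain $r_1+r_2>1$. Thus $S_1\cap S_2\ne\emptyset$.

A type $U\in S_1\cap S_2$ strictly prefers all of $T_{12}$ to $z$. So the interval $T_{12}\cap\ell$ misses $z$, and hence lies left of $z$. Moreover, $z$ is strictly between $q$ and $z'$, so concavity gives $U(z)>U(z')$.

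Symmetrically, $r_3+r_4>1$, the interval $T_{34}\cap\ell$ lies right of $z'$, and every type in $S_3\cap S_4$ has $U(z')>U(z)$. In particular, no type belongs to all four sets. Using (b) again, no $T_l$ meets $\ell$. Thus $T_1,T_3$ are strictly above $\ell$, and $T_2,T_4$ are strictly below it.

**Triples.** Say that $jkl$ *occurs* if $S_j\cap S_k\cap S_l\ne\emptyset$. A type in $S_1\cap S_3\cap S_4$ strictly prefers all of $\operatorname{conv}(T_1\cup T_3\cup T_4)$ to $z$. This convex set meets $\ell$ right of $z$, so it meets $\ell$ only there. By the symmetries, we get:

- If $134$ occurs, $T_{14}\cap\ell$ lies right of $z$. If $124$ occurs, it lies left of $z'$.
- If $234$ occurs, $T_{23}\cap\ell$ lies right of $z$. If $123$ occurs, it lies left of $z'$.

**Case 1: no triple occurs.** Then $\sum_l\mu(S_l)\le2$, whereas $\sum_lr_l>2$. This is a contradiction.

**Case 2: exactly one of $134,124$ occurs, or exactly one of $234,123$ occurs.** By symmetry, assume that $134$ occurs and $124$ does not. The segments $\hat y^1\hat y^2$ and $\hat y^1\hat y^4$ cross $\ell$ on opposite sides of $z$. Hence $z=x_1y^1+x_2y^2+x_4y^4$ with nonnegative coefficients.

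The point $z$ is outside $T_{12}$ and $T_{14}$. It is also outside $T_{24}$, which lies below $\ell$. By (2), any two of the coefficients sum to less than $1$. Every type is in at most two of $S_1,S_2,S_4$, so
$$1=\sum_{l\in\{1,2,4\}}x_lr_l\le\sum_{l\in\{1,2,4\}}x_l\,\mu(S_l)<1,$$
a contradiction.

In the remaining cases, we may assume by symmetry that both $123$ and $234$ occur. Then $T_{23}\cap\ell$ lies strictly between $z$ and $z'$. This implies the following.

> $(\ast)$ Every line through a point of $T_2$ and a point of $T_3$ strictly separates $T_1\cup\{z\}$ from $T_4\cup\{z'\}$.

To see this, let the line pass through $q_2\in T_2$ and $q_3\in T_3$. It crosses $\ell$ between $z$ and $z'$. For $q_1\in T_1$, the segment $q_2q_1$ starts on the line and crosses $\ell$ left of $z$. So $q_1$ is strictly on the side of $z$. The same argument, starting from $q_3$, handles $T_4$.

**Case 3: neither $134$ nor $124$ occurs.** Then $r_1+r_4+\max\{r_2,r_3\}<2$. Equivalently,
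$$(1-r_1)+\min\{1-r_2,1-r_3\}+(1-r_4)>1. \tag{3}$$
Some translation moves the smaller of $T_2,T_3$ into the larger. Every line in that direction that meets the smaller triangle therefore meets both.

Project along this direction. By $(\ast)$, the images of $T_1$, the smaller triangle and $T_4$ are disjoint subintervals of the image of $\Delta$. Their relative lengths are the three terms in (3), which is impossible.

**Case 4: all four triples occur.** Now $(\ast)$ also holds with above and below exchanged. Hence the segments $\hat y^1\hat y^4$ and $\hat y^2\hat y^3$ cross at a point
$$o=\alpha_1y^1+\alpha_4y^4=\alpha_2y^2+\alpha_3y^3,\qquad\alpha_l\ge0,\quad\sum_{l=1}^4\alpha_lr_l=2.$$
These segments are the diagonals of a convex quadrilateral containing $z$ and $z'$. The two versions of $(\ast)$ place $z$ in the triangle $o\hat y^1\hat y^2$ and $z'$ in the triangle $o\hat y^3\hat y^4$.

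Assign each type to one index $l$ such that the type is not in $S_l$. Let $w_l$ be the mass assigned to $l$. Then $\sum_lw_l=1$ and $1-w_l\ge r_l$.

Write $z=x_1y^1+x_2y^2+x_0o$, where the coefficients are nonnegative and $x_1r_1+x_2r_2+x_0=1$. Since $z$ is outside $T_{23}$, $T_{14}$ and $T_{12}$, (2) gives
$$\begin{aligned}
x_2+x_0(\alpha_2+\alpha_3)&<1,\\
x_1+x_0(\alpha_1+\alpha_4)&<1,\\
x_1+x_2+x_0\alpha_2&<1,\\
x_1+x_2+x_0\alpha_1&<1.
\end{aligned}$$
Average these inequalities with weights $w_1,w_2,w_3,w_4$. The result is $x_1(1-w_1)+x_2(1-w_2)+x_0\Theta<1$, where
$$\Theta=(w_2+w_4)\alpha_1+(w_1+w_3)\alpha_2+w_1\alpha_3+w_2\alpha_4.$$
Since $1-w_l\ge r_l$, we get $x_0\Theta<x_0$, and so $\Theta<1$. Exchanging left and right gives
$$\Theta'=(w_2+w_4)\alpha_3+(w_1+w_3)\alpha_4+w_3\alpha_1+w_4\alpha_2<1.$$
However,
$$\Theta+\Theta'=\sum_l\alpha_l(1-w_l)\ge\sum_l\alpha_lr_l=2.$$
This contradiction completes the proof. ∎

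### A.4 Proof of Lemma 9

We reduce the claim to polygons, and then compute the index of a polygon from its corners.

**Wedges.** Let $y$ block $z$. Move $z$ slightly toward an interior point of $T(y)$, to a point $z^\circ$ that $y$ still blocks. Let $K$ be the cone generated by $T(y)-z^\circ$. Since $z^\circ\notin T(y)$, this is a closed, pointed, two-dimensional cone, and $z\in z^\circ-\operatorname{int}K$.

Choose $\bar z\in z^\circ-\operatorname{int}K$ close enough to $z^\circ$ that the *wedge* $B=\bar z-K$ contains $z$ in its interior. The wedge has two properties.

- (W1) The allocation $y$ blocks every point of $B\cap\Delta$.
- (W2) For $x\in B$, $q\in T(y)$ and $\lambda>0$, the point $x-\lambda(q-x)$ is in $\operatorname{int}B$.

For (W1), let $x\in B\cap\Delta$. Then $z^\circ$ lies between $x$ and a point of $T(y)$. By concavity, $U(y)>U(z^\circ)$ implies $U(z^\circ)\ge U(x)$. For (W2), note that
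$$q-x=(q-z^\circ)+(z^\circ-\bar z)+(\bar z-x)\in\operatorname{int}K.$$
The point $q_B=\hat y$ is a target of every point of $B$.

**Faces.** Cover $\partial O\cap\Delta$ by the interiors of finitely many wedges. The uncovered part of $\partial O$ is compact and misses $\Delta$. Cover it by the interiors of the three closed outer half-planes of a slightly enlarged copy of $\Delta$. For such a half-plane $B$, let $q_B$ be the centroid of $\Delta$. Then (W2) holds with $q=q_B$.

Each of these sets may be translated slightly without losing its properties. We may therefore assume that their boundaries cross transversally and away from apexes, and that no point is on three boundaries.

The union of the sets is connected, contains $\partial O$, and misses $C(\mu)$. Call the components of its complement *faces*. There are finitely many faces. Each is the interior of a simple polygon and is either contained in $O$ or disjoint from it. By additivity, it suffices to show that each face $F$ has nonnegative index.

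**The index of a face.** Traverse $\partial F$ counterclockwise. On an edge contained in $\partial B$, use the field $v(x)=q_B-x$. Near a corner where the boundary passes from $B$ to $B'$, interpolate linearly between $q_B-x$ and $q_{B'}-x$. Both $q_B$ and $q_{B'}$ are targets throughout a neighborhood of the corner, so this field is admissible.

By (W2), along each closed edge the angle from the edge direction to $q_B-x$ lies in $(0,\pi)$. This includes both edges at the apex of a wedge, where no interpolation is needed.

At a corner $z$ between $B$ and $B'$, the boundary turns left by some $\omega\in(0,\pi)$. Let $\psi,\psi'\in(0,\pi)$ be the angles from the edge direction to the field just before and just after the corner, and set $d=\omega+\psi'-\psi$. Admissibility excludes $d=\pi$. The interpolation turns the field by $d$ if $d<\pi$, and by $d-2\pi$ if $d>\pi$. Call the corner *outward* in the second case.

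The turning angles of the polygon sum to $2\pi$, and the changes in the relative angle telescope. Hence
$$\operatorname{ind}_\mu(F)=1-\#\{\text{outward corners of }F\}. \tag{4}$$

**At most one corner is outward.** Let $z$ be an outward corner, and measure angles from its incoming edge direction. Near $z$, the face occupies the directions in $(\omega,\pi)$. The rays from $z$ pointing away from $q_{B'}$ and from $q_B$ have angles
$$\omega+\psi'-\pi<\omega\qquad\text{and}\qquad\psi+\pi>\pi.$$
These angles differ by $2\pi-d<\pi$. So the two rays bound an open convex cone that contains $F$ near $z$.

By (W2), the rays lie in the interiors of $B'$ and $B$, except for $z$ itself. Since $F$ is connected, the open cone contains all of $\overline F\setminus\{z\}$. Thus, for every other corner $z'$, the point $z$ is interior to the triangle $z'q_Bq_{B'}$.

Now suppose that $z$ and $z'$ are both outward. Then they lie on a segment whose endpoints are convex combinations of targets, so both are in $\Delta$. The sets meeting at these corners are therefore wedges, not half-planes. By (W1), they supply allocations $y^1,y^2$ blocking $z$ and $y^3,y^4$ blocking $z'$.

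We have just verified condition (a) of Lemma 8. If $T(y^1)$ or $T(y^2)$ contained a point of $\ell$ left of $z$, then (W2) would put $z'$ in the interior of a wedge. This is impossible, since $z'\in\overline F$. The same argument applies at $z'$, so condition (b) also holds.

This contradicts Lemma 8. By (4), $\operatorname{ind}_\mu(F)\ge0$. ∎

### A.5 Proof of Lemma 10

We use the following special case of the approximation theorem of Górniewicz, Granas and Kryszewski [12]; see also [11].

> Let $X$ be a compact polyhedron, and let $E$ be an upper semicontinuous map from $X$ to nonempty compact subsets of $\mathbb R^d$. Suppose that every value of $E$ is the intersection of a decreasing sequence of compact contractible sets. Then for each $\tau>0$, there is a continuous $f:X\to\mathbb R^d$ whose graph lies in the $\tau$-neighborhood of the graph of $E$.

We apply it with $X$ the simplex of populations on $\mathcal T$.

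**The distinguished component.** Every relatively clopen subset of $C(\mu)$ has an index, namely that of a small neighborhood. The index is integer-valued, additive and, by Lemma 9, nonnegative. Its total is $1$. So exactly one of a clopen set and its complement has index $1$, and the clopen sets of index $1$ are closed under finite intersections.

Let $E(\mu)$ be the intersection of all clopen sets of index $1$. It is nonempty by compactness. For $x\in E(\mu)$, a clopen set has index $1$ exactly when it contains $x$. In a compact Hausdorff space, the intersection of the clopen sets containing a point is that point's connected component. Thus $E(\mu)$ is a component of $C(\mu)$.

**Its shape.** Every blocked point lies in an unbounded wedge that misses $C(\mu)$. Hence $H\setminus C(\mu)$ is connected. A bounded component of $H\setminus E(\mu)$ would therefore be contained in $C(\mu)$, and adding it to $E(\mu)$ would give a larger connected subset of $C(\mu)$. So $H\setminus E(\mu)$ is connected.

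A compact connected planar set with connected complement is a decreasing intersection of closed topological discs. This is clear for a point. Otherwise, it follows from the Riemann mapping theorem, applied to the complement in the sphere.

**Upper semicontinuity.** Let $V\supset E(\mu)$ be open. By compactness, $V$ contains a clopen subset of $C(\mu)$ of index $1$. So there is a bounded open $O\subset V$ with $\partial O\cap C(\mu)=\emptyset$ and $\operatorname{ind}_\mu(O)=1$.

Build an admissible field on $\partial O$ from a finite partition of unity. It relies on finitely many allocations, each blocking a compact subset of $\Delta$. Since blocking is an open condition, the same field is admissible for all $\mu'$ near $\mu$. For those populations, $\operatorname{ind}_{\mu'}(O)=1$, and hence $E(\mu')\subset O\subset V$.

The approximation theorem now applies to $E$. Use it with Euclidean accuracy small enough to give $\ell_1$ accuracy $\tau$, and compose the resulting map with the Euclidean projection onto $\Delta$. The projection does not increase Euclidean distances to points of $\Delta$, so the lemma follows. ∎

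### A.6 Proof of Theorem 12

For $y\in\mathcal Z$ and $z\in\Delta$, define
$$g_i(y,z)=\max\{r\in[0,2]:z\ge rx\text{ for some }x\in\mathcal Z\text{ with }U_i(x)\ge U_i(y)\}.$$
The allowed points $x$ form a compact convex set, so $g_i$ is concave and upper semicontinuous in $z$. If $U_i(y)>U_i(z)$, monotonicity gives $g_i(y,z)<1$. Let
$$G_y(z)=\frac1n\sum_i\big(2-g_i(y,z)\big)-2|y|,\qquad G(z)=\sup_{y\in\mathcal Z}G_y(z).$$
Then $G$ is convex and lower semicontinuous. Changing one report changes it by at most $2/n$.

We first show that $\min_\Delta G\le0$. Note that $G_0=0$. By compactness and the minimax theorem, it suffices to take nonzero $y^1,\dots,y^k$ with weights $\nu_l>0$, and to find $z\in\Delta$ with $\sum_l\nu_lG_{y^l}(z)\le0$.

Scale the weights so that $\sum_l\nu_l|y^l|=1$, and let $z=\sum_l\nu_ly^l$. For a given agent $i$, order the $y^l$ from best to worst, and put $N_l=\nu_1+\dots+\nu_l$. Concavity gives $g_i(y^l,z)\ge\min\{N_l,2\}$. Therefore
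$$\sum_l\nu_l\big(2-g_i(y^l,z)\big)\le\sum_l\nu_l\max\{2-N_l,0\}\le\int_0^2(2-r)\,dr=2.$$
Averaging over the agents gives $\sum_l\nu_lG_{y^l}(z)\le0$.

Let $\lambda=h/\log m$. The mechanism returns the minimizer $z$ of $G(z)+\lambda\sum_jz_j\log z_j$ over $\Delta$. The last sum ranges over $[-\log m,0]$, so $G(z)\le h$.

Suppose that $A$ and $y$ violate the $(2,Lh)$-capacity core. Shrink $y$ by $h$ to obtain $y'$. Every member of $A$ still strictly prefers $y'$ to $z$. Hence $G(z)\ge|A|/n-2|y'|\ge2h$, a contradiction.

Finally, let $z$ and $z'$ be the outputs at two profiles that differ in one report. Negative entropy is $1$-strongly convex on $\Delta$ in $\ell_1$. Adding the strong-convexity inequalities at the two minimizers gives $\lambda\|z-z'\|_1^2\le4/n$. Thus $\|z-z'\|_1\le2h$, and the mechanism is $2Lh$-truthful. ∎

### A.7 Proof of Theorem 13

Let $\mu$ be the empirical population of the reports. Define the lower semicontinuous function
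$$D(z)=\sup_{y\in\mathcal Z}\Big(\mu\{U:U(y)>U(z)+1/n\}-|y|\Big).$$
Sample $z\in\Delta$ with density proportional to $\exp(-\epsilon nD(z)/2)$. One report changes $D$ by at most $1/n$, so it changes the normalized density by a factor of at most $e^\epsilon$. The mechanism is thus $\epsilon$-differentially private, and a misreport gains at most $1-e^{-\epsilon}\le\epsilon$.

By Lemma 3, there is a point $z^*\in C(\mu)$. Every $z\in(1-1/n)z^*+\frac1n\Delta$ has $U(z)\ge U(z^*)-1/n$ for all types, so $D(z)\le0$. This set has relative volume $n^{-(m-1)}$. For $h=2m\log n/(\epsilon n)$, it follows that
$$\mathbb P[D(z)\ge h]\le n^{m-1}e^{-\epsilon nh/2}=1/n.$$
If some $A$ and $y$ violate the $(1,1/n+Lh)$-capacity core at $z$, then shrinking $y$ by $h$ shows that $D(z)\ge h$. This happens with probability at most $1/n$. ∎
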